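# Maximizing Information Adoption without the Budget Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the adoption framework of Jin et al., a message spreads by an independent cascade, and each node adopts it with a probability that depends on which nodes in its neighborhood are active. For monotone submodular adoption functions, they state a $(1-1/e-\epsilon)$-approximation with $k$ seeds in time $O(knm\log n/(OPT\,\epsilon^2))$. The factor $k$ was recently removed for influence maximization, by methods that need a coverage objective. We remove it for all monotone submodular adoption functions that vanish on the empty set and can be evaluated in unit time. After nearly linear preprocessing, our algorithm takes expected time
$$O\big(\mu\cdot\min\{\Delta,\ (n+m)/OPT\}\cdot\epsilon^{-2}\log n\big).$$
Here $\mu\le n+m$ is the number of nodes plus the expected number of live edges, and $\Delta$ is the largest number of nodes on which one adoption function depends. For fixed $\epsilon\le 0.03$ we prove a lower bound that matches this within a factor $O(\log^2 n)$. It holds in an oracle model that charges for editing a query set, on networks with $\mu=O(n\log n)$ and $\log n\lesssim\Delta\lesssim n/k$.

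**Keywords:** Social network; Information adoption; Submodular maximization; Randomized algorithm

## 1 Introduction

A campaign on a social network usually cares about who acts on a message, and these need not be the people who forward it. Jin, Xu, Zhong, Chen, Wang and Liu [12] model the two events separately. The message travels under the Independent Cascade (IC) model. Each node $v$ then adopts it with probability $f_v(A_v)$, where $A_v$ is the active part of its neighborhood. The task is to choose $k$ seeds that maximize the expected number of adopters.

Their main result [12, Theorem 4.3] states a $(1-1/e-\epsilon)$-approximation in time
$$O\big(knm\log n/(OPT\,\epsilon^2)\big) \tag{1.1}$$
on a network with $n$ nodes and $m$ edges. When $OPT=\Theta(k)$, this is quadratic even on networks of bounded degree. For influence maximization, Seddighin [16] and Zhang [20] have since obtained nearly linear time for every $k$. Their algorithms rest on a reduction to maximum coverage, which already fails for simple adoption rules.

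**Motivating Example:** *A user has three friends. She buys a product with probability $1/2$ if one of them recommends it, and surely if at least two do. Suppose this rule could be written as "she buys if a random set $T$ of friends contains a recommender". Then the three events "friend $i$ is in $T$" would be pairwise disjoint and each have probability $1/2$, which is impossible.*

We treat general submodular rules. Let $N\le n+m$ be the total number of arguments of the adoption functions, and let $\Delta$ be the largest number of arguments of one function. Let $\mu$ be $n$ plus the sum of the edge probabilities, and put $D^*=\min\{\Delta,N/OPT\}$. For monotone submodular functions with $f_v(\emptyset)=0$, in the cost model of Section 3.1, our contributions are as follows.

- We give a $(1-1/e-\epsilon)$-approximation that succeeds with probability at least $1-1/n$. After nearly linear preprocessing, it uses $O(nD^*\epsilon^{-2}\log n)$ oracle steps and $O(\mu D^*\epsilon^{-2}\log n)$ time in expectation (Theorem 4.6). The time is nearly linear for every $k$ and $OPT$ whenever $\Delta$ is polylogarithmic.
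- We show that the factor $D^*$ is necessary. A $3/5$-approximation requires $\Omega(nD^*)$ oracle steps, for every $k$, on instances with $\log n\lesssim D^*\lesssim n/k$ (Theorem 3.1). Thus the nearly linear bounds of [16, 20] do not extend to all adoption functions in this model.
- The main tool is a poll that gives nonnegative unbiased estimates of all marginal gains while searching from only part of a neighborhood. It uses one ordering of that neighborhood, which works for every seed set and every live-edge graph.

Apart from preprocessing, our time bound replaces $kn$ in (1.1) by $\mu$, and it replaces $m/OPT$ by $D^*$. We have $\mu=O(n)$ on sparse networks, and also on every network with the probabilities $1/\text{in-degree}$ used in the experiments of [12]. There the gain is a factor $\Omega(k)$, and it reaches $\Omega(n)$ when degrees are bounded and $OPT=O(k)$.

When $\mu>kn$, the expression (1.1) can be smaller than our time bound. However, the proof of (1.1) charges $O(m)$ for a poll, although that poll runs a separate search from each node of a neighborhood. On the complete digraph with all probabilities 1, it takes $\Theta(nm)$ time as written. Counting every search gives $O(kN(n+m)\log n/(OPT\,\epsilon^2))$ for the sampling in [12]. Our main term is smaller than this by a factor of at least $k$ on every network.

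## 2 Related Work

Earlier work falls into two groups: models of spread, and fast algorithms for choosing seeds.

On the modeling side, Kempe et al. [13] proved that influence under IC is submodular, and Mossel and Roch [15] treated submodular functions of the final active set. Wang et al. [18] counted informed nodes along with active ones. The framework of [12] contains both influence and information coverage, and we adopt it here.

On the algorithmic side, Borgs et al. [3] introduced reverse reachable sets and the idea of sampling until a work budget is spent. Tang et al. [17] made the method practical. Guo et al. [11] sped up the searches by subset sampling and by stopping at seeds already chosen. Seddighin [16] and Zhang [20] removed the factor $k$, the latter with expected time $O((n+m)\epsilon^{-3}\log n)$. Cohen [5] goes beyond coverage in another direction, by aggregating the few largest utilities that individual seeds give to an element. That class does not include general functions of the active neighbors.

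Several of our ingredients are borrowed. Stopping searches at cost-weighted random seeds, and the integral estimate in Lemma 4.3, come from Zhang [20]. The optimizer combines exponential weights [8] with the non-oblivious weighting of Filmus and Ward [7], in the continuous form of Q. Zhang et al. [19]. The existence of the ordering in Lemma 4.1 also follows from Fujishige's lexicographically optimal base [9]. Our nearly linear construction uses a random acceptance rule in the spirit of Meyerson [14]. The final amplification is a version of the biased coin problem of Grossman and Moshkovitz [10]. The hard functions in the lower bound are of a type known from matroid theory [1, 2].

## 3 The Adoption Framework

### 3.1 Framework & Maximization Task

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes, $m$ edges and edge probabilities $p(e)$. For a set function $f$, write $f(x\mid X)=f(X\cup\{x\})-f(X)$.

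**Propagation Stage.** The live-edge graph $g$ keeps each edge $e$ independently with probability $p(e)$. For a seed set $S$, let $A(S)$ be the set of nodes reachable from $S$ in $g$, including $S$ itself.

**Adoption Stage.** Node $v$ has a set $U_v\subseteq\{v\}\cup N^{in}(v)$ and a monotone submodular function $f_v:2^{U_v}\to[0,1]$ with $f_v(\emptyset)=0$. Put
$$F_v(S)=\mathbb E\,f_v(A(S)\cap U_v),\qquad F(S)=\sum_v F_v(S).$$
Since $A(S)=\bigcup_{u\in S}A(\{u\})$, each $F_v$ is monotone and submodular.

**Problem 1.** *Given $1\le k\le n$, find a set $S$ of at most $k$ nodes that maximizes $F(S)$.*

We assume that the optimum $OPT$ is positive. Table 1 collects the parameters.

*Table 1: Notation*

| Notation | Description |
|---|---|
| $d_v$ | the size of $U_v$ |
| $\Delta,\ N$ | $\max_v d_v$ and $\sum_v d_v$ |
| $\mu$ | $n+\sum_e p(e)$ |
| $D^*$ | $\min\{\Delta,N/OPT\}$, which is at least 1 |
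| $\Lambda$ | the maximum of $\sum_v d_vF_v(S)$ over sets of at most $k$ seeds |
| $\alpha$ | $1-1/e$ |

Because $d_v\le\Delta$ and $F_v\le1$,
$$\Lambda\le\min\{\Delta\cdot OPT,\ N\}=D^*\cdot OPT. \tag{3.1}$$

**Cost model.** As in [12], evaluating $f_v$ takes unit time. The argument must first be written down. Precisely, an algorithm may keep any number of *registers*, each an initially empty subset of $V$. An *oracle step* inserts one node into a register, deletes one node from it, or returns $f_v(Q\cap U_v)$ for a chosen node $v$ and register $Q$. Oracle steps, real arithmetic (with exponentials, logarithms and rounding) and uniform random numbers have unit cost.

### 3.2 Special Cases of the Framework

Influence maximization is the case $U_v=\{v\}$ with $f_v(\{v\})=1$. Information coverage is the case $f_v(X)=1$ for every nonempty $X$. Both are coverage problems, for which reverse reachable sets already suffice. Our interest is in the remaining functions. They include the motivating example, budgeted sums $\min\{1,\sum_{x\in X}a_x\}$, and scaled matroid ranks. The algorithm needs no description of a function beyond its oracle.

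### 3.3 Computational Complexity

We first show what running time one can hope for.

**Theorem 3.1.** *Let $k,t,h,d$ be positive integers with $t\ge200$ and $h,d\le t$, where $d$ is a multiple of $40\lceil240\ln t\rceil$. There is a family of instances with budget $k$, on one network with $n=\Theta(kt)$ and $\mu=O(n\log n)$, all having*
$$OPT=kh,\qquad \Delta=N/OPT=d,$$
*with the following property. Any algorithm that returns a $3/5$-approximation with probability at least $2/3$ on each instance takes $\Omega(nd)$ expected oracle steps on some instance. If $dh\ge t\ln t$, this is $\Omega(nm/OPT)$.*

*Proof.* Put $b=\lceil240\ln t\rceil$, $r=d/40$ and $a=11r/20$. Two random words in $\{1,\dots,40\}^b$ agree in more than $b/20$ positions with probability at most $e^{-b/120}\le t^{-2}$, by the Chernoff bound. Hence there are $t$ words that pairwise agree in at most $b/20$ positions.

*The network.* Take $k$ disjoint copies of the following gadget.

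- There are $d$ *leaves*, split into $40b$ blocks of size $r/b$, one block for each pair (position, letter).
- Each block has a *relay*, with edges of probability 1 to the leaves of the block.
- Each of the $t$ words has a *candidate* $u$, with edges of probability 1 to the $b$ relays of its word.
- There are $h$ *adopters* $v$, each with an edge of probability 0 from every leaf. The set $U_v$ consists of the leaves.

All nodes other than adopters have $U_v=\emptyset$. The set $R_u$ of leaves reached by candidate $u$ has size $r$, and $|R_u\cap R_{u'}|\le r/20$ for $u\ne u'$. Also
$$kt\le n\le4kt,\qquad \mu=n+k(tb+d),\qquad m=k(tb+d+dh).$$

*The functions.* In each copy, independently choose a uniformly random *planted* candidate $u^*$. Every adopter of that copy uses the function $\psi/r$, where
$$\psi(Q)=\min\Big\{|Q|,\ \ r,\ \ \min_{u\ne u^*}\big(a+|Q\setminus R_u|\big)\Big\}.$$
This function is monotone and vanishes on $\emptyset$. To check $\psi(X)+\psi(Y)\ge\psi(X\cap Y)+\psi(X\cup Y)$, consider terms that attain the minimum at $X$ and at $Y$.

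- If they are the same term, use its modularity.
- If one of them is $r$, use $\psi(X\cup Y)\le r$ and monotonicity.
- If $\psi(X)=|X|$, use $\psi(X\cap Y)\le|X\cap Y|$ and $\psi(X\cup Y)\le\psi(Y)+|X\setminus Y|$. The case $\psi(Y)=|Y|$ is symmetric.
- Otherwise they belong to candidates $u\ne u'$. Their sum is at least $2a+|X\cap Y|-r/20\ge r+|X\cap Y|$, which suffices.

We have $\psi(R_{u^*})=r$, so $OPT=kh$. Every seed other than a planted candidate has value at most $11h/20$ on its own. By subadditivity, a $3/5$-approximation must contain at least $k/9$ planted candidates.

*Queries.* Consider an evaluation in which $Q$ is the set of leaves of the relevant copy held by the register. Say that it *tests* $u$ if $a+|Q\setminus R_u|<\min\{|Q|,r\}$. In that case $|Q\cap R_u|>11r/20$ and $|Q\setminus R_u|<9r/20$. If $Q$ tests $u$ and $Q'$ tests $u'\ne u$, then
$$|Q\setminus R_{u'}|>r/2,\qquad |Q'\setminus R_{u'}|<9r/20.$$
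So $Q$ and $Q'$ differ in more than $r/20$ leaves. In particular, an evaluation tests at most one candidate. Its answer reveals only whether that candidate is planted.

Before a new candidate is tested, the register used must undergo more than $r/20$ changes among the leaves of that copy, counted from its previous test in the copy or from its creation. Thus $ktr/4000$ oracle steps test at most $kt/200$ candidates. Regard the candidates in the output as tested too. This gives at most $K=kt/100$ tested candidates.

A new test in a copy with fewer than $t/2$ earlier tested candidates finds the planted one with conditional probability at most $2/t$. At most $2K/t$ copies reach $t/2$ tested candidates. The expected number of planted candidates found is therefore at most $4K/t=k/25$. By Markov's inequality, the success probability is at most $9/25$.

Now suppose an algorithm has success probability $2/3$ and takes at most $ktr/16000$ expected steps on every instance. Cutting it off after $ktr/4000$ steps leaves success probability at least $2/3-1/4>9/25$, a contradiction. Finally, $dh\ge t\ln t$ implies $m/OPT=O(d)$. ∎

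## 4 A Polling Based Algorithm without the Budget Factor

We first build a poll whose cost is controlled by the adoption that random seeds achieve. We then run exponential weights on these polls, with one additional expert that is rewarded for the time the polls consume. This yields a distribution over seed sets with a large mean value, from which we select one set.

Fix $\epsilon\in(0,1)$, and put $\eta=\epsilon/100$ and $\ell=\lceil12\ln n\rceil$. We delete from $U_v$ every $x$ with $f_v(\{x\})=0$. By submodularity this changes no value, and it cannot increase $\Delta$ or $N$. Nodes with $U_v=\emptyset$ are never polled.

We use two standard samplers, each with linear preprocessing time; see [4]. The alias method draws from a fixed finite distribution in $O(1)$ time. Subset sampling lists the successes among independent trials with probabilities $p_i$ in expected time $O(1+\sum_i p_i)$.

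For $y\in\mathbb R_{\ge0}^V$, let $\mathrm{Po}(y)$ be the random set that contains each $u$ independently with probability $1-e^{-y_u}$.

### 4.1 An Unbiased Estimation of Values and Marginal Gains

Fix $v$, and write $f,U,d$ for $f_v,U_v,d_v$. For an ordering $x_1,\dots,x_d$ of $U$, let $H_i=\{x_1,\dots,x_i\}$ and $w_i=f(x_i\mid H_{i-1})$. Submodularity gives
$$\sum_{i:\,x_i\in Z}w_i\le f(Z)\quad\text{for all }Z\subseteq U, \tag{4.1}$$
with equality when $Z$ is a prefix. Call the ordering *good* if
$$\sum_{j:\,x_j\in Z}f(H_j)\le48\,d\,f(Z)\quad\text{for all }Z\subseteq U. \tag{4.2}$$

**Lemma 4.1.** *In time $O(d\ell\log 2d)$ one can compute an ordering that is good with probability at least $1-de^{-\ell}$.*

*Proof.* One *trial* grows a set $P$ from $\emptyset$, in rounds indexed by increasing integers $j$. Round $j$ examines, one at a time, the elements $x\notin P$ with $f(\{x\})\le d2^j$. It adds $x$ to the current $P$ with probability $\min\{1,2^j/f(x\mid P)\}$, taken to be 1 if the marginal is zero. Otherwise it *refuses* $x$.

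An element is certainly added once $2^j\ge f(\{x\})$, so it is examined $O(\log2d)$ times. We sort the singleton values and skip empty rounds. A trial then takes $O(d\log2d)$ time.

Let $\omega_x$ be the expected marginal value of $x$ at the moment it is added. By (4.1), applied to the order of addition, $\sum_{x\in Z}\omega_x\le f(Z)$. A refusal in round $j$ is possible only if $f(x\mid P)>2^j$, and such an examination contributes exactly $2^j$ in conditional expectation to $\omega_x$. Therefore
$$\sum_j2^j\Pr[x\text{ is refused in round }j]\le\omega_x.$$

Let $\tau_x$ be the value of $f(P)$ at the end of the round that adds $x$. Given the earlier rounds, round $j$ increases $f(P)$ by at most $d2^j$ in expectation. Hence
$$\mathbb E\tau_x\le\sum_jd2^j\Pr[x\notin P\text{ at the start of round }j].$$
The rounds up to and including the first examination of $x$ contribute at most $4f(\{x\})$, by a geometric sum. For any later round $j$, the event implies that $x$ was refused in round $j-1$. So $\mathbb E\tau_x\le4f(\{x\})+2d\omega_x$, and
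$$\sum_{x\in Z}\mathbb E\tau_x\le6d\,f(Z)\quad\text{for all }Z\subseteq U. \tag{4.3}$$

Run $K=8\ell+1$ independent trials. Let $\tilde\tau_x$ be the median of the $K$ values of $\tau_x$, and order $U$ by increasing $\tilde\tau_x$. By the inequalities of Markov and Hoeffding, $\tilde\tau_x\le4\,\mathbb E\tau_x$ for all $x$, except with probability at most $de^{-K/8}\le de^{-\ell}$.

It remains to show that $f(H_j)\le2\tilde\tau_{x_j}$, since (4.3) then gives (4.2). In each trial, the set $\{x:\tau_x\le\tilde\tau_{x_j}\}$ has value at most $\tilde\tau_{x_j}$, because it is contained in $P$ at the end of the round that adds its last element. Each element of $H_j$ belongs to more than half of these $K$ sets. Summing (4.1) over the sets, for the final ordering, gives $\frac K2f(H_j)\le K\tilde\tau_{x_j}$. ∎

Give each node the cost
$$c(u)=\frac12\Big(\frac\mu n+1+\sum_{e\text{ into }u}p(e)\Big).$$
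Then $\sum_uc(u)=\mu$ and $c(u)\ge\mu/(2n)$.

**Algorithm 1** Poll$(v,S)$

1. Choose $i$ with probability $w_i/f(U)$. Define $\phi_i(X)=1-f(x_i\mid X\cup H_{i-1})/w_i$.
2. For each $j\ge i$, run a reverse breadth-first search from $x_j$. All these searches use the same fresh live-edge graph $g$. When a node $u$ leaves the queue, stop the search if $u\in S$. Otherwise *scan* $u$, that is, read its live incoming edges. These edges are drawn by subset sampling when first needed, and are stored.
3. Let $X$ be the set of those $x_j$ whose search was stopped. Let $X_u$ be the set of those $x_j$ whose search was not stopped and scanned $u$.
4. Return $\chi=\phi_i(X)$, the nonzero numbers among $\xi_u=\phi_i(X\cup X_u)-\phi_i(X)$, and the *load*
$$L=\frac{\mu d}{2n}+\sum_{j\ge i}\ \sum_{u\text{ scanned from }x_j}c(u).$$

The poll treats $x_1,\dots,x_{i-1}$ as if they were active and does not search from them. The next lemma shows that this causes no bias.

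**Lemma 4.2.** *For any ordering and any $S$,*
$$f(U)\,\mathbb E\chi=F_v(S),\qquad f(U)\,\mathbb E\xi_u=F_v(u\mid S).$$
*Moreover $\chi,\xi_u\ge0$, $\chi+\xi_u\le1$ and $L\le2\mu d$. The poll takes $O(nL/\mu)$ oracle steps and $O(\mathbb EL)$ expected time.*

*Proof.* By submodularity, $\phi_i$ is monotone with values in $[0,1]$. It ignores the elements of $H_{i-1}$. Hence
$$\chi=\phi_i(A(S)\cap U),\qquad\chi+\xi_u=\phi_i(A(S\cup\{u\})\cap U).$$
For any $Z\subseteq U$, the sum below telescopes; its terms with $w_i=0$ vanish:
$$\sum_iw_i\phi_i(Z)=\sum_i\big(w_i-f(x_i\mid Z\cup H_{i-1})\big)=f(U)-\big(f(U)-f(Z)\big)=f(Z).$$
This proves both expectations. Each search costs at most $\mu$, so $L\le2\mu d$.

To compute the output, put $X\cup H_{i-1}$ in a register. For each nonempty $X_u$, insert it, evaluate the marginal of $x_i$, and undo the insertions. The number of oracle steps is proportional to $d$ plus the number of scans, which is $O(nL/\mu)$.

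Whether a given search scans $u$ does not depend on the randomness used to draw the edges into $u$. Conditioned on this scan, drawing and reading those edges therefore takes expected time $O(c(u))$. Summing over searches and nodes gives the time bound. ∎

**Lemma 4.3.** *Suppose the ordering is good.*

*(a) Let $0<\beta\le n$ and $B=\mathrm{Po}(\beta c/\mu)$. If $S=\mathrm{Po}(y)$ with $y\ge\beta c/\mu$, then*
$$f(U)\,\mathbb EL\le50\,d\,\frac\mu\beta\,\mathbb EF_v(B).$$

*(b) For every $S$, we have $f(U)\,\mathbb EL\le50\,d\sum_uc(u)F_v(\{u\})$.*

*Proof.* The search from $x_j$ is run with probability $f(H_j)/f(U)$, independently of $g$ and $S$.

(a) Fix $g$. Let $u_1,u_2,\dots$ be the nodes that this search would scan if it were never stopped. Put $C_s=c(u_1)+\dots+c(u_s)$, and let $C$ be the total. Node $u_s$ is scanned only if $S$ avoids $u_1,\dots,u_s$. So the expected cost of the search is at most
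$$\sum_sc(u_s)e^{-\beta C_s/\mu}\le\int_0^Ce^{-\beta x/\mu}\,dx=\frac\mu\beta\Pr[x_j\in A(B)\mid g].$$
By (4.2), the searches contribute to $f(U)\mathbb EL$ at most
$$\frac\mu\beta\,\mathbb E\sum_{j:\,x_j\in A(B)}f(H_j)\le48\,d\,\frac\mu\beta\,\mathbb EF_v(B).$$
Each node lies in $B$ with probability at least $1-e^{-\beta/(2n)}\ge\beta/(4n)$. So (4.1) gives $\mathbb EF_v(B)\ge\beta f(U)/(4n)$. The first term of $L$ therefore contributes at most $2d\frac\mu\beta\mathbb EF_v(B)$.

(b) The search from $x_j$ scans $u$ only if $x_j\in A(\{u\})$. By (4.2), the searches contribute at most $48d\sum_uc(u)F_v(\{u\})$. For the first term of $L$, subadditivity gives $\frac\mu{2n}f(U)\le\sum_uc(u)F_v(\{u\})$. ∎

### 4.2 Seed Set Selection

The functions $\phi_i$ need not be submodular, so the usual greedy analysis does not apply to a stored sample. We use each poll only once.

There is one expert for each node, and an additional expert $0$ that spreads its share of the budget in proportion to $c$. Expert $0$ is rewarded by the load. When polls are slow its weight grows, and its seeds then stop the searches earlier. The parameter $D\ge1$ is a guess for $D^*$.

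**Algorithm 2** Ascent$(D)$

1. Put $\theta=\eta/D$, $V_D=\{v:1\le d_v\le1/\theta\}$ and $W=\sum_{v\in V_D}f_v(U_v)/d_v$. Set $s_a=0$ for all $a\in V\cup\{0\}$.
2. While $s_0<\ell/(\eta\theta)$, do the following.
   - Let $\pi_a=e^{\theta s_a}/\sum_{a'}e^{\theta s_{a'}}$. For $u\in V$ and $z\in[0,1]$, let $y(z)_u=k\pi_0c(u)/\mu+zk\pi_u$.
   - Draw $z\in[0,1]$ with density $e^z/(e-1)$. Draw $v\in V_D$ with probability $f_v(U_v)/(d_vW)$.
   - Run Poll$(v,S)$ with $S=\mathrm{Po}(y(z))$, drawing the membership of a node in $S$ when it is first needed.
   - Put $\gamma_u=d_v\xi_u$ for $u\in V$, and $\gamma_0=L/(100\mu)$.
   - Record $Y=d_v\chi+(1+\theta d_v)\,k\langle\pi,\gamma\rangle$, and add $\gamma$ to $s$.
3. Let $T$ be the number of iterations. Return $q=\frac{\alpha W}T\sum_{t\le T}Y_t$ and the following distribution $\mathcal D$ on seed sets: choose $t\le T$ uniformly, and make $k$ independent draws from $y_t(1)/k$.

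If $V_D$ is empty, the algorithm returns $q=0$ and the distribution concentrated on $\emptyset$.

**Lemma 4.4.** *Ascent$(D)$ takes $O(nD\ell/\eta^2)$ oracle steps and $O(\mu D\ell/\eta^2)$ expected time. Let $\bar F=\mathbb E_{S\sim\mathcal D}F(S)$. If all orderings are good, then with probability at least $1-2e^{-\ell}$,*
$$(1-6\eta)\,q\le\bar F+3\eta\Lambda/D, \tag{4.4}$$
$$(1+4\eta)\,q\ge\alpha\,(OPT-\eta\Lambda/D). \tag{4.5}$$

*Proof.* If $V_D$ is empty, then $\theta\Lambda\ge OPT$ and both inequalities hold. Assume it is nonempty. In every iteration, $0\le\gamma_a\le d_v\le1/\theta$ for all $a$.

*Cost.* Each iteration increases $s_0$ by at least $1/(200n)$, so the loop ends. The total load is $100\mu$ times the final $s_0$, which is $O(\mu D\ell/\eta^2)$. We maintain the denominator of $\pi$ and touch only nonzero gains, so an iteration costs a constant times its poll. The bounds follow by applying Lemma 4.2 conditionally in each iteration and summing.

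*Regret.* Put $\Sigma=\sum_tY_t$ and $\kappa=k\ell/\theta$. Since $e^x\le1+x+x^2$ for $x\le1$, an iteration increases $\ln\sum_ae^{\theta s_a}$ by at most $\theta(1+\theta d_v)\langle\pi,\gamma\rangle$. The initial value is $\ln(n+1)\le\ell$. So at the end, every expert $a$ satisfies
$$ks_a+\sum_td_{v_t}\chi_t\le\Sigma+\kappa. \tag{4.6}$$
For $a=0$, the stopping rule gives $\kappa/\eta\le\Sigma+\kappa$. Hence
$$\kappa\le2\eta\Sigma. \tag{4.7}$$
Let $S^*$ be an optimal set of exactly $k$ nodes, and put $Y^*=d_v\chi+\sum_{u\in S^*}\gamma_u$. Averaging (4.6) over $a\in S^*$ gives
$$\sum_tY_t^*\le\Sigma+\kappa. \tag{4.8}$$

*One iteration.* Condition on the past. Write $\mathbf 1_v$ for the indicator that $v\in V_D$ is polled, and put $\Phi_v(z)=\mathbb EF_v(\mathrm{Po}(y(z)))$. Direct differentiation gives
$$\frac{\partial}{\partial y_u}\mathbb EF_v(\mathrm{Po}(y))=\mathbb EF_v(u\mid\mathrm{Po}(y)).$$
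Lemma 4.2 therefore implies
$$W\,\mathbb E\Big[\mathbf 1_v\Big(d_v\chi+k\sum_{u\in V}\pi_u\gamma_u\Big)\Big]=\int_0^1\frac{e^z\big(\Phi_v(z)+\Phi_v'(z)\big)}{e-1}\,dz=\frac{\Phi_v(1)}\alpha-\frac{\Phi_v(0)}{e-1}.$$
Lemma 4.3(a), with $\beta=k\pi_0$, gives
$$W\,\mathbb E[\mathbf 1_v\,k\pi_0\gamma_0]\le\Phi_v(0)/2.$$
Since $1/2<1/(e-1)$, the negative term above pays for the whole reward of expert $0$. Thus
$$\mathbb E\big[\mathbf 1_v\big(d_v\chi+k\langle\pi,\gamma\rangle\big)\big]\le\frac{\Phi_v(1)}{\alpha W}. \tag{4.9}$$
In the other direction, $F_v(S)+\sum_{u\in S^*}F_v(u\mid S)\ge F_v(S^*)$ for every $S$. So
$$\mathbb E[\mathbf 1_vY^*]\ge F_v(S^*)/W. \tag{4.10}$$

The coordinates of $y(1)$ sum to $k$. Hence $\mathrm{Po}(y(1))$ is distributed as the set obtained from a Poisson number of draws from $y(1)/k$, with mean $k$. By submodularity, the expected value of $F_v$ after $j$ draws is concave in $j$. By Jensen's inequality, $\Phi_v(1)$ is at most the expected value after exactly $k$ draws. Writing $\bar F_t$ for the expected value of $F$ after $k$ draws in iteration $t$, we get
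$$\sum_v\Phi_v(1)\le\bar F_t,\qquad\sum_vd_v\Phi_v(1)\le\Lambda. \tag{4.11}$$

*Concentration.* We use Ville's maximal inequality in the following form. Suppose $\mathbb E[e^{Z_t}\mid\text{past}]\le e^{a_t}$, where $a_t$ is determined by the past. Then, with probability at least $1-e^{-\ell}$, all partial sums of $Z_t-a_t$ are at most $\ell$. In particular, this holds at the random time $T$.

Take $\lambda=\theta/(3k)$. Since $Y\le3kd_v$, we have $\lambda Y\le\theta d_v\le1$, and so $e^{\lambda Y}\le1+\lambda(1+\theta d_v)Y$. Using $(1+\theta d_v)^2\le1+3\theta d_v$ with (4.9) and (4.11),
$$\mathbb E[e^{\lambda Y_t}\mid\text{past}]\le\exp\Big(\lambda\,\frac{\bar F_t+3\theta\Lambda}{\alpha W}\Big).$$
Except with probability $e^{-\ell}$, it follows that $\Sigma\le T(\bar F+3\theta\Lambda)/(\alpha W)+3\kappa$. Together with (4.7), this is (4.4).

Now take $\lambda=\theta/k$. Since $\xi_u\le1-\chi$, we have $0\le Y^*\le kd_v$. So $e^{-\lambda Y^*}\le1-\lambda(1-\theta d_v)Y^*$. The factor $1-\theta d_v$ is nonnegative on $V_D$ and negative for all other nodes with $d_v\ge1$. By (4.10),
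$$W\,\mathbb E[(1-\theta d_{v_t})Y_t^*\mid\text{past}]\ge\sum_{v\in V}(1-\theta d_v)F_v(S^*)\ge OPT-\theta\Lambda.$$
Except with probability $e^{-\ell}$, it follows that $\sum_tY_t^*\ge T(OPT-\theta\Lambda)/W-\kappa$. Together with (4.7) and (4.8), this is (4.5). ∎

We store each change of a score with its iteration number. For $D\le2n$, binary search then recovers any $y_t$, and a draw from $\mathcal D$ takes time $O(n\log(n/\epsilon))$.

It remains to turn a good mean into one good set.

**Lemma 4.5.** *Suppose we are given $\mathcal D$ and a number $\rho$ with $OPT/2\le\rho\le\bar F-\eta\,OPT/2$. One can find a set $S$ of at most $k$ nodes such that $F(S)\ge(1-2\eta)\rho$ with probability at least $1-e^{-\ell}$. In expectation this takes $O(1/\eta)$ draws from $\mathcal D$, $O(nD^*\ell/\eta^2)$ oracle steps and $O(\mu D^*\ell/\eta^2)$ further time.*

*Proof.* Put $W'=\sum_vf_v(U_v)\ge\rho$. A *vote* on $S$ repeats the following pass until it produces a sign. Toss a fair coin. On heads, choose $v$ with probability $f_v(U_v)/W'$, run Poll$(v,S)$, and produce $+1$ with probability $\chi$. On tails, produce $-1$ with probability $\rho/W'$.

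By Lemma 4.2, a vote has mean
$$\delta(S)=\frac{F(S)-\rho}{F(S)+\rho}.$$
It needs at most $2W'/\rho$ passes in expectation. By Lemma 4.3(b), each pass has expected load at most $50\mu\Lambda/W'$. By Wald's identity and (3.1), a vote has expected load $O(\mu D^*)$, whatever $S$ is.

Put $M=\lceil2\ell/\eta^2\rceil$. A *trial* draws $S\sim\mathcal D$ and takes independent votes on it, with partial sums $\sigma_1,\sigma_2,\dots$. It rejects $S$ as soon as a partial sum is nonpositive, and accepts $S$ if the first $M$ partial sums are positive. We repeat trials until one accepts.

The ballot theorem [6, Chapter III] says that, given $\sigma_j=s>0$, the sums $\sigma_1,\dots,\sigma_j$ are all positive with probability $s/j$. So $S$ survives $j$ votes with probability $P_j=\mathbb E\sigma_j^+/j$. Since $\sigma_j$ has variance at most $j$,
$$\delta(S)^+\le P_j\le\delta(S)^++j^{-1/2}.$$
Let $\bar\delta=\mathbb E_{S\sim\mathcal D}\,\delta(S)^+$. Then $\bar\delta\ge(\bar F-\rho)/(2\,OPT)\ge\eta/4$. A trial accepts with probability at least $\bar\delta$, and it uses at most $1+M\bar\delta+2\sqrt M$ votes in expectation. The expected number of trials is therefore at most $4/\eta$. The expected total number of votes is at most $M+4(1+2\sqrt M)/\eta=O(M)$. With Lemma 4.2, this proves the cost bounds.

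If $\delta(S)\le-\eta$, Hoeffding's lemma gives $\mathbb Ee^{\eta\sigma_M}\le e^{-M\eta^2/2}\le e^{-\ell}$. Since $x^+\le e^{\eta x}/\eta$, such a set is accepted with probability at most $e^{-\ell}/(\eta M)$. So the output has $\delta(S)\le-\eta$ with probability at most $e^{-\ell}/(\eta M\bar\delta)\le e^{-\ell}$. Otherwise $F(S)>\rho(1-\eta)/(1+\eta)\ge(1-2\eta)\rho$. ∎

As in Lemma 4.3, the cost bounds of Lemma 4.5 assume good orderings. We can now state the whole algorithm. It does not need to know $OPT$.

**Algorithm 3** Seed set selection

1. Order every $U_v$ by Lemma 4.1, and prepare the samplers.
2. Run Ascent$(D)$ for $D=1,2,4,\dots$, stopping after the first run with $D\ge\Delta$ or $q\ge2N/D$.
3. Apply Lemma 4.5 to the last $\mathcal D$ with $\rho=(1-13\eta)q$, and return its set. If $\rho\notin(0,W']$, or if this step exceeds time $Cn^5\ell/\eta^2$ for a sufficiently large constant $C$, return any $k$ nodes instead.

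**Theorem 4.6.** *In the IC model, let every $f_v:2^{U_v}\to[0,1]$ be monotone and submodular with $f_v(\emptyset)=0$. For every $1\le k\le n$ and $\epsilon\in(0,1)$, Algorithm 3 returns a $(1-1/e-\epsilon)$-approximation with probability at least $1-1/n$. In the cost model of Section 3.1, its expected running time is*
$$O\Big(m+N\log n\log2\Delta+\mu\,\min\Big\{\Delta,\frac N{OPT}\Big\}\frac{\log n}{\epsilon^2}\Big),$$
*and its expected number of oracle steps is*
$$O\Big(N\log n\log2\Delta+n\,\min\Big\{\Delta,\frac N{OPT}\Big\}\frac{\log n}{\epsilon^2}\Big).$$

*Proof.* We have $N,\mu\le n^2$ and $\Delta\le n$. So Step 2 makes at most $n$ runs, all with $D\le2n$. Say that a *failure* occurs if some ordering is not good, or if some run violates (4.4) or (4.5). This has probability at most $(n^2+2n)e^{-\ell}\le2n^{-10}$. Assume first that there is no failure.

Whenever $\Lambda\le D\cdot OPT$, inequality (4.5) and $\eta\le1/100$ give
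$$q\ge(1-5\eta)\,\alpha\,OPT\ge OPT/2. \tag{4.12}$$
If $D\ge4N/OPT$, then (4.12) applies by (3.1), and it gives $q\ge2N/D$. So Step 2 stops with $D\le8D^*$.

At the last run we have $\Lambda\le D\cdot OPT$. If $D\ge\Delta$, this follows from (3.1). If $q\ge2N/D$, then (4.4) and $\Lambda\le N$ give
$$OPT\ge\bar F\ge(2-15\eta)N/D\ge\Lambda/D.$$
Thus (4.12) holds for the last run. Then (4.4) gives $\bar F\ge(1-6\eta)q-3\eta\,OPT\ge(1-12\eta)q$. Consequently,
$$\bar F-\rho\ge\eta q\ge\eta\,OPT/2,\qquad\rho\ge(1-18\eta)\,\alpha\,OPT\ge OPT/2.$$
Lemma 4.5 applies. Except with probability $e^{-\ell}$, its output satisfies
$$F(S)\ge(1-20\eta)\,\alpha\,OPT\ge(1-1/e-\epsilon)\,OPT.$$
The draws from $\mathcal D$ take expected time $O(n\eta^{-1}\log(n/\epsilon))=O(n\ell/\eta^2)$. So Step 3 takes expected time $O(\mu D^*\ell/\eta^2)=O(n^3\ell/\eta^2)$, and it reaches its time limit with probability at most $n^{-2}$. The total error probability is at most $2n^{-10}+n^{-12}+n^{-2}\le1/n$.

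It remains to add up the costs. Step 1 takes $O(N\log n\log2\Delta)$ oracle steps and $O(n+m+N\log n\log2\Delta)$ time. By Lemma 4.4, the runs with $D\le8D^*$ cost a geometric sum within the stated bounds. Step 3 is within these bounds when there is no failure. A run with $D>8D^*$ starts only after an earlier failure. Such runs, and Step 3 after a failure, have conditional expected cost $O(n^5\ell/\eta^2)$ in total. Since a failure has probability at most $2n^{-10}$, they add only $O(\ell/\eta^2)$ to the expectation. ∎

On the instances of Theorem 3.1 we have $m,N=O(nd)$, $\mu=O(n\log n)$ and $D^*=d$. For fixed $\epsilon\le0.03$, Algorithm 3 therefore finds a $3/5$-approximation in expected time $O(nd\log^2n)$, against the lower bound $\Omega(nd)$.

## 5 Conclusion

For monotone submodular adoption functions that vanish on the empty set, the seed budget can be removed from the running time of adoption maximization. The factor that remains is $\min\{\Delta,N/OPT\}$. In the oracle model used here, this factor is necessary on the instances of Theorem 3.1.

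Three questions remain open. We do not know whether $\mu$ can be replaced by $n$ in the running time when the live-edge graph is dense, as it can in the number of oracle steps. The lower bound does not cover $k\Delta\gg n$, and it does not address the dependence on $\epsilon$. Our results are theoretical, and we have not evaluated the algorithm experimentally.
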